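\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Optimal Compute Scaling of Diffusion Models\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion sampler is given a compute budget and a range of denoising
networks of increasing accuracy and cost. We determine how well it can do
in high dimension, with errors measured per coordinate. When only the loss
curves are known, the answer is an exact formula: the smallest KL
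divergence that any sampler can guarantee equals the variational bound of
DDPM, optimized over the noise levels and the network used at each step.
Multilevel, higher-order and adaptive samplers cannot improve on it, even
by a constant factor. If a network with error $\delta$ costs
$\delta^{-\gamma}$, the optimal compute for a divergence of $\epsilon^2$ per
coordinate is therefore of order $\epsilon^{-\gamma-2}$. If moreover the
denoisers are $L$-Lipschitz and $\gamma>2$, we show that it is of order
$\min\{L,\epsilon^{-2}\}\,\epsilon^{-\gamma}$, with no logarithmic factors.
The first branch is attained by Jacot's Multilevel Euler-Maruyama method,
whose known guarantee was exponential in $L$.
\end{abstract}

\section{Introduction}

Denoising Diffusion Probabilistic Models (DDPMs) \cite{ho} spend nearly all
of their sampling time on calls to a neural network. Many samplers try to
get more out of each call, for instance by following an ODE \cite{ddim} or
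by using a higher-order solver \cite{dpmsolver}. Jacot \cite{jacot} proposed
to save on the size of the networks instead. Suppose that accuracy
$\epsilon$ costs $\epsilon^{-\gamma}$ per call with $\gamma>2$, the Harder
than Monte Carlo (HTMC) regime. His Multilevel Euler-Maruyama (ML-EM)
method, a relative of Multilevel Monte Carlo \cite{giles}, then solves the
whole SDE with compute $O(\epsilon^{-\gamma})$, the order of a single call.
The hidden constant is exponential in the Lipschitz constant of the drift,
and the networks must be accurate in the supremum norm. It is suggested in
\cite{jacot} that neither restriction should be essential for diffusion
models. Behind this lies a basic question: given networks of known quality
and price, what is the best possible use of a compute budget?

The existing complexity theory counts calls to a single network. For
general data in dimension $d$, DDPM with $N$ steps has a discretization
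error of about $d/N$ in KL divergence \cite{benton,conforti}. High accuracy
is possible with $\tilde O(d)$ calls, or $\tilde O(\sqrt{dL})$ for
$L$-Lipschitz scores \cite{fors}. Xun and Price \cite{xp} proved that
$\tilde\Omega(\sqrt d)$ calls are necessary. Chen et al.\ \cite{settling}
recently matched this bound and found the optimal trade-off with the score
error. These lower bounds concern networks whose error, summed over all
coordinates, is at most a constant, and they are sharp up to logarithms.

Scaling laws \cite{henighan} describe a different regime, in which the error
\emph{per coordinate} is a small constant and the number of steps is far
below the dimension. We solve the problem in this regime, for a whole range
of networks at once.

\subsection{Compute Scaling Analysis}

Suppose that we want a KL divergence of $\epsilon^2$ per coordinate.

\textbf{One network:} DDPM with $N$ steps and a network of root mean square
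error $\delta$ has a divergence of order $1/N+\delta^2$ per coordinate.
Taking $N\sim\epsilon^{-2}$ and $\delta\sim\epsilon$ costs
$\epsilon^{-\gamma-2}$.

\textbf{Many networks, general data:} One might hope to hand most of these
steps to small networks. Theorem \ref{thm:exact} shows that in the worst
case the best sampler is DDPM itself, with one network per step, for every
family of loss curves, every price list and every budget. Small networks
cannot reduce the $\epsilon^{-2}$ calls to large ones, even if they are free
(Corollary \ref{cor:rough}).

\textbf{Many networks, Lipschitz denoisers:} In the HTMC regime ML-EM needs
compute $O(L\epsilon^{-\gamma})$ (Theorem \ref{thm:mlem}), and no sampler
beats the better of ML-EM and DDPM by more than a constant factor
(Theorem \ref{thm:lip}). A polynomial speedup over DDPM's general rate is
thus available exactly when $L$ is polynomially smaller than $\epsilon^{-2}$.

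\section{Setup}

Let $X\in\mathbb{R}^d$ be the data, with finite second moment, and let
$x_t=tX+\bar W_t$ for an independent Brownian motion $\bar W$. This process
solves
\[
dx_t=f_t(x_t)\,dt+dW_t,\qquad x_0=0,\qquad f_t(x)=\E[X\mid x_t=x].
\]
It is the reverse diffusion, with the signal-to-noise ratio as its time
variable (Appendix \ref{app:time}). The goal is to sample from the law $p$
of $x_T$, that is, from the data with added noise of variance $1/T$.

An \emph{instance} consists of the law of $X$ and networks $f^1,f^2,\dots$
that approximate $f$. One call to $f^k$ costs $C_k\ge0$, and $f^0=0$ is free.
The \emph{loss curves} of the instance are
\[
\ell_k(t)=\tfrac1d\E\|X-f^k_t(x_t)\|^2,\qquad
\ell_*(t)=\tfrac1d\E\|X-f_t(x_t)\|^2 .
\]
Note that $\ell_k(t)-\ell_*(t)=\frac1d\E\|f^k_t(x_t)-f_t(x_t)\|^2$.

\textbf{Samplers:} A sampler is any randomized algorithm that sees the
instance only through calls $(k,t,x)\mapsto f^k_t(x)$. The calls may be
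chosen adaptively, and all other computation is free. A sampler has
\emph{budget} $C$ if its calls cost at most $C$ in total, whatever answers it
receives. We write $q$ for the law of its output and measure the error by
$\frac1d\KL(p\|q)$, the excess negative log-likelihood per coordinate.

\begin{example}[DDPM]\label{ex:ddpm}
A \emph{schedule} $\mathbf{s}$ consists of times
$0=t_0\le t_1\le\dots\le t_{N+1}=T$ and levels $k_0=0$ and
$k_1,\dots,k_N\ge1$. Its cost is $\sum_{i\ge1}C_{k_i}$. With
$h_i=t_{i+1}-t_i$, $y_0=0$ and independent $Z_i\sim\cN(0,I)$, we set
\[
y_{i+1}=y_i+h_if^{k_i}_{t_i}(y_i)+\sqrt{h_i+h_i^2\ell_{k_i}(t_i)}\,Z_i .
\]
This is DDPM with the likelihood-optimal isotropic variance, as in \cite{bao}.
\end{example}

\begin{example}[ML-EM \cite{jacot}]\label{ex:mlem}
For a step size $\eta$, times $t_i=i\eta$ and independent
$B_i^k\sim\mathrm{Bernoulli}(p_k(t_i))$, we set $y_0=0$ and
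\[
y_{i+1}=y_i+\eta F_i(y_i)+\sqrt\eta Z_i,\qquad
F_i=\sum_{k=1}^K\frac{B_i^k}{p_k(t_i)}\left[f^k_{t_i}-f^{k-1}_{t_i}\right].
\]
\end{example}

\textbf{Loss profiles:} Gaussian data of variance $v$ has the optimal loss
$g(t,v)=v/(1+tv)$. We parametrize loss curves by this variance. A
\emph{profile} is a family of curves
\[
\ell_*(t)=g(t,v_*(t)),\qquad \ell_0(t)=v_0,\qquad
\ell_k(t)=g(t,v_k(t))\quad(1\le k\le K),
\]
where $v_*$ and the $v_k$ are continuous on $[0,T]$, $v_*$ is nonincreasing,
and $0<v_*\le v_k\le v_0=v_*(0)$.

These conditions lose almost no generality. The bound $v_k\le v_0$ says that
$f^k$ is no worse than the best multiple of $x_t$. The function $v_*$ is
nonincreasing for every centered distribution (compare \cite{gwsv}), because
correcting $f_t(x_t)$ linearly with the increment $x_{t+h}-x_t$ gives the loss
$g(h,\ell_*(t))=g(t+h,v_*(t))$. An instance is \emph{$\zeta$-close} to a
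profile if each of its loss curves is uniformly within $\zeta$ of the
prescribed one.

To state scaling laws we use the two assumptions of \cite{jacot}, with the
supremum norm replaced by the mean square error that training controls.

\begin{assumption}[Scaling law]\label{as:scaling}
We have $T=1$ and $\E\|X\|^2\le d$. For all $k\ge1$ and all $t$,
$\ell_k(t)-\ell_*(t)\le4^{-k}$ and $C_k=2^{\gamma k}$.
\end{assumption}

\begin{assumption}\label{as:lip}
The maps $f_t$ and $f^k_t$ are all $L$-Lipschitz.
\end{assumption}

Let $\cC(\epsilon,L)$ be the smallest budget with which, in every dimension
$d$, some sampler achieves $\KL(p\|q)\le\epsilon^2d$ on all instances that
satisfy both assumptions. We write $\cC(\epsilon,\infty)$ when Assumption
\ref{as:lip} is dropped.

\section{Optimal Samplers}

The variational bound of DDPM \cite{ho,vdm} for a schedule $\mathbf{s}$, and
its best value within a budget, are
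\[
\cE(\mathbf{s})=\frac12\sum_{i=0}^N\log\big(1+h_i\ell_{k_i}(t_i)\big)
-\frac12\int_0^T\ell_*(t)\,dt,\qquad
\cE^*(C)=\inf_{\mathrm{cost}(\mathbf{s})\le C}\cE(\mathbf{s}).
\]
Our main result is that this upper bound for one sampler is also a lower
bound for all of them.

\begin{thm}\label{thm:exact}
Fix a profile, costs $C_1,\dots,C_K\ge0$, a budget $C$ and $\zeta>0$.
\begin{enumerate}
\item[(a)] In every dimension and on every $\zeta$-close instance, DDPM with
schedule $\mathbf{s}$ and the variances given by the profile satisfies
$\frac1d\KL(p\|q)\le\cE(\mathbf{s})+T\zeta$.
\item[(b)] For all large enough $d$, and every sampler with budget $C$ that
makes at most $e^{\sqrt d}$ calls, there is a $\zeta$-close instance on which
\[
\tfrac1d\KL(p\|q)\ge\cE^*(C)-\zeta .
\]
\end{enumerate}
\end{thm}

The limit on the number of calls only matters when some networks are free.
Letting $d\to\infty$ and then $\zeta\to0$, the minimax error is exactly
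$\cE^*(C)$.

\begin{cor}\label{cor:rough}
Fix $K$ and $\epsilon\le1/20$, and let $d$ be large enough. Suppose that a
sampler makes at most $e^{\sqrt d}$ calls to $f^1,\dots,f^K$ and achieves
$\KL(p\|q)\le\epsilon^2d$ on all instances satisfying Assumption
\ref{as:scaling}. Then on some run it makes more than $\epsilon^{-2}/200$
calls to networks with $2^{-k}\le8\epsilon$. Consequently, for every
$\gamma>0$,
\[
\cC(\epsilon,\infty)=\Theta_\gamma(\epsilon^{-\gamma-2}).
\]
\end{cor}

\textbf{The hard instance:} The data is a superposition code \cite{cover},
a sum of random codewords from many layers. The layers become decodable one
after the other, and those not yet decoded look like Gaussian noise. Such
codes are known to have staircase-shaped loss curves \cite{bustin}, which
lets us imitate any profile. A smaller network simply decodes fewer layers.

Following \cite{xp}, a network reveals nothing about a codebook unless it is
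called near a codeword; such tests are also chained in \cite{kou}. The
probability of landing near a codeword decays exponentially with the delay
since its layer became decodable. We show that these probabilities multiply
for any adaptive sampler, and that their exponents add up to the variational
bound of a schedule made from the sampler's own calls.

\textbf{Choosing the schedule:} The optimum depends only on measurable loss
curves, since $\ell_*$ enters $\cE$ as a constant. On a time grid it is a
shortest path problem with a budget, as in \cite{watson} for one network. It
may use different networks at different times, as is done empirically in
\cite{oms}, but it never needs two at the same step. For masked diffusion,
the error of a schedule has a similar description by an information curve
\cite{masked}.

\textbf{Tuned samplers:} In \cite{jacot} the probabilities of ML-EM are
learned and the best Bernoulli draws are memorized. Tuning $b$ bits to the
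instance lowers the bound in (b) by at most $(b\log2)/d$, because guessing
them gives a sampler with $q\ge2^{-b}q_{\mathrm{tuned}}$. Training a new
network, as in distillation, is outside our model.

\subsection{Lipschitz Denoisers}

A guarantee beyond $\cE^*(C)$ must use more than the loss curves. The next
two theorems determine what a Lipschitz bound is worth.

\begin{thm}\label{thm:mlem}
Let Assumptions \ref{as:scaling} and \ref{as:lip} hold with $\gamma>2$ and
$L\ge1$, and let $\epsilon\le1$. Set $S=(1-2^{1-\gamma/2})^{-1}$ and
$K=\lceil\log_2(4/\epsilon)\rceil$. Take any step size
$\eta=1/N\le\min\{4^{-K},1/L\}$ and the probabilities
\[
p_k(t)=\min\Big\{1,\ \frac{18SL\eta}{\sqrt{1-t}}\,
2^{(1+\frac\gamma2)(K-k)}\Big\}.
\]
Draw the Bernoulli variables in advance, conditioned on a total cost of at
most $144S^2L(8/\epsilon)^\gamma$. Then ML-EM satisfies
$\KL(p\|q)\le\epsilon^2d$ in every dimension.
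\end{thm}

\begin{thm}\label{thm:lip}
There are absolute constants $L_0,\epsilon_0>0$, and for each $\gamma\ge2$ a
constant $c_\gamma>0$, such that the following holds for $L\ge L_0$,
$\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-8}$. Every sampler with budget
$c_\gamma\min\{L,\epsilon^{-2}\}\epsilon^{-\gamma}$ has
$\KL(p\|q)>\epsilon^2d$ on some instance satisfying Assumptions
\ref{as:scaling} and \ref{as:lip}.
\end{thm}

Together with Corollary \ref{cor:rough}, this gives for $\gamma>2$,
$L\ge L_0$ and $\epsilon\le\epsilon_0$
\[
\cC(\epsilon,L)=\Theta_\gamma\big(\min\{L,\epsilon^{-2}\}\,\epsilon^{-\gamma}\big).
\]

\textbf{Exponential constant:} For the law of the output, the factor
$e^{\gamma L}$ of \cite{jacot} becomes $L$, and this is optimal. The proof
steers ML-EM towards the true path and pays for the steering in KL
divergence, an idea that goes back to \cite{atw} and is developed in
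\cite{shifted}.

\textbf{Harder than Monte Carlo regime:} The threshold $\gamma=2$ also
appears in the lower bound. Each block of our instance spreads its mass over
codebooks of many sizes, and hides the codewords whose likelihood ratio is
below a cutoff. We take this device from \cite{settling}, and the Lipschitz
interpolation from \cite{xp}. We let the cutoff vary over all levels and
prove a direct product bound over the blocks. In suitable units, a network
with squared error $z$ costs $z^{-\gamma/2}$ and reveals a codeword with
probability at most proportional to $1/(e^z-1)$. The ratio of the second
quantity to the first is bounded precisely when $\gamma\ge2$.

\textbf{Same-seed error:} Theorem \ref{thm:lip} also applies to the pathwise
mean square error used in \cite{jacot}, since its proof works with networks
defined for $t\in[0,2]$. If $\E\|y-x_2\|^2\le4\epsilon^2d$, then by convexity
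of KL the law $q$ of $y/2+Z/\sqrt2$ has $\KL(p\|q)\le\epsilon^2d$, because
$x_1$ given $x_2$ is $\cN(x_2/2,I/2)$.

\section{Conclusion}

In high dimension, the best guarantee that follows from the loss curves is
exactly the variational bound of DDPM. In the HTMC regime, a Lipschitz bound
reduces the price of a sample from $\epsilon^{-2}$ to
$\min\{L,\epsilon^{-2}\}$ evaluations of an $\epsilon$-accurate network, and
no further. These are worst-case statements. When a sampler beats $\cE^*(C)$
on real data, it is using structure that the losses do not record. We leave
open the optimal rate for finite $L$ and $\gamma\le2$, and the case of
networks that are accurate in the supremum norm, which our lower bounds do
not cover.

\begin{thebibliography}{99}\small
\bibitem{shifted} J. Altschuler and S. Chewi. Shifted composition III: local error framework for KL divergence. arXiv:2412.17997, 2024.
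\bibitem{atw} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 2006.
\bibitem{bao} F. Bao, C. Li, J. Zhu and B. Zhang. Analytic-DPM: an analytic estimate of the optimal reverse variance in diffusion probabilistic models. \emph{ICLR}, 2022.
\bibitem{benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem{bustin} R. Bustin and S. Shamai. MMSE of ``bad'' codes. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{settling} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{fors} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
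\bibitem{masked} S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.
\bibitem{conforti} G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 2025.
\bibitem{cover} T. Cover. Broadcast channels. \emph{IEEE Trans. Inf. Theory}, 1972.
\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{henighan} T. Henighan et al. Scaling laws for autoregressive generative modeling. arXiv:2010.14701, 2020.
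\bibitem{ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{jacot} A. Jacot. Polynomial speedup in diffusion models with the multilevel Euler-Maruyama method. arXiv:2603.24594, 2026.
\bibitem{vdm} D. Kingma, T. Salimans, B. Poole and J. Ho. Variational diffusion models. \emph{NeurIPS}, 2021.
\bibitem{kou} Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
\bibitem{oms} E. Liu, X. Ning, Z. Lin, H. Yang and Y. Wang. OMS-DPM: optimizing the model schedule for diffusion probabilistic models. \emph{ICML}, 2023.
\bibitem{dpmsolver} C. Lu et al. DPM-Solver: a fast ODE solver for diffusion probabilistic model sampling in around 10 steps. \emph{NeurIPS}, 2022.
\bibitem{montanari} A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
\bibitem{ddim} J. Song, C. Meng and S. Ermon. Denoising diffusion implicit models. \emph{ICLR}, 2021.
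\bibitem{watson} D. Watson, J. Ho, M. Norouzi and W. Chan. Learning to efficiently sample from diffusion probabilistic models. arXiv:2106.03802, 2021.
\bibitem{xp} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix

\section{DDPM in signal-to-noise time}\label{app:time}

For $t=1/(e^s-1)$, the vector $x_t/\sqrt{t(1+t)}$ has the law of
$\sqrt{e^{-s}}X+\sqrt{1-e^{-s}}Z$, and this change of variables turns our SDE
into the usual reverse diffusion \cite{montanari}. Given $X$ and $x_t$, the
point $x_{t+h}$ is $\cN(x_t+hX,hI)$, and DDPM substitutes a prediction for $X$.

We use two standard facts. First, $x_t$ is a sufficient statistic for $X$
given the path up to time $t$, so that $\ell_*$ is nonincreasing. Second, the
I-MMSE formula \cite{gsv} states that $I(X;x_T)=\frac d2\int_0^T\ell_*$
whenever $\E\|X\|^2<\infty$. They give the usual variational bound.

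\begin{lem}\label{lem:elbo}
Take a partition $(t_i)$ of $[0,T]$ with steps $h_i$, numbers $\lambda_i\ge0$
and measurable maps $H_i$. Let $q$ be the law of the endpoint of the chain
\[
z_0=0,\qquad z_{i+1}=z_i+h_iH_i(z_0,\dots,z_i)+\sqrt{h_i+h_i^2\lambda_i}\,Z_i,
\]
and let $\mu_i=\frac1d\E\|X-H_i(x_{t_0},\dots,x_{t_i})\|^2$. Then
\[
\frac1d\KL(p\|q)\le\frac12\sum_i\Big[\log(1+h_i\lambda_i)
+\frac{h_i(\mu_i-\lambda_i)}{1+h_i\lambda_i}\Big]-\frac12\int_0^T\ell_* .
\]
\end{lem}

\begin{proof}
Discard the steps of length zero. By sufficiency, the differential entropy of
$(x_{t_i})_{i\ge1}$ is $I(X;x_T)+\frac d2\sum_i\log(2\pi eh_i)$. Since
$\E\|x_{t_{i+1}}-x_{t_i}-h_iH_i\|^2=d(h_i+h_i^2\mu_i)$, its cross-entropy
relative to the chain is
\[
\frac d2\sum_i\Big[\log\big(2\pi h_i(1+h_i\lambda_i)\big)
+\frac{1+h_i\mu_i}{1+h_i\lambda_i}\Big].
\]
The difference is the KL divergence between the two paths, which bounds the
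divergence between their endpoints.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:exact}}

Part (a) is Lemma \ref{lem:elbo} with $\lambda_i=\ell_{k_i}(t_i)$. Indeed
$\mu_i-\lambda_i\le\zeta$, and the integral for the instance is within
$T\zeta$ of that for the profile.

We turn to (b). The symbols $\ell_k,v_k$ refer to the profile. We will use
$0<\partial_vg\le1$ and the identity
$\int_t^{t+h}g(s,v)\,ds=\log(1+hg(t,v))$, which gives
\begin{equation}\label{eq:area}
\cE(\mathbf{s})=\frac12\sum_{i=0}^N\int_{t_i}^{t_{i+1}}
\big[g(t,v_{k_i}(t_i))-g(t,v_*(t))\big]dt .
\end{equation}

\textbf{Step 1: the layers.} Fix a large integer $J$. Let $\omega$ be $v_0/J$
plus the largest oscillation of $v_*$ on an interval of length $1/J$, so that
$\omega\to0$ as $J\to\infty$. Set
\[
u_j=v_0(1-j/J),\qquad \tau_j=\inf\{t\in[0,T]:v_*(t)\le u_j\},
\]
with $\inf\emptyset=\infty$. For $k\in\{*,1,\dots,K\}$, let $j_k(t)$ be the
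number of $j\ge1$ such that $u_j\ge v_k(t)$ and $\tau_j+1/J\le t$. These $j$
form an initial segment, and $j_k(t)\le m:=j_*(T)<J$. We have
\begin{equation}\label{eq:round}
v_k(t)\le u_{j_k(t)}\le v_k(t)+\omega .
\end{equation}
For the upper bound, note that $j=j_k(t)+1$ satisfies either $u_j<v_k(t)$ or
$\tau_j>t-1/J$. In the second case $u_j<v_*((t-1/J)_+)$, and we use
$v_*\le v_k$.

For $1\le j\le m$, define the strictly increasing function
\[
\Gamma_j(t)=\frac12\log\frac{1+tu_{j-1}}{1+tu_j}
=\frac12\int_0^t\big[g(s,u_{j-1})-g(s,u_j)\big]ds
\]
and the rate $R_j=\Gamma_j(\tau_j)$. For any $0\le s_1\le\dots\le s_m\le T$,
the integrands telescope to give
\begin{equation}\label{eq:tele}
\sum_{j=1}^m\Gamma_j(s_j)+\frac12\log(1+Tu_m)
=\frac12\int_0^Tg(t,u_{n(t)})\,dt,\qquad n(t)=\#\{j:s_j\le t\}.
\end{equation}
Let $\bar I$ be this quantity for $s_j=\tau_j$. For that choice
$u_{n(t)}\ge v_*(t)$ and $n(t)\ge j_*(t)$, so by \eqref{eq:round}
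\begin{equation}\label{eq:Ibar}
0\le\bar I-\frac12\int_0^T\ell_*\le\frac{T\omega}2 .
\end{equation}
Fix $\alpha>0$ with $J\alpha\le\omega$ and
$\Gamma_j(\tau_j+1/J)\ge R_j+2\alpha$ for all $j\le m$. From now on
$O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with these parameters fixed.

\textbf{Step 2: the random instance.} The codebook of layer $j\le m$ consists
of $\lfloor e^{dR_j}\rfloor$ independent $\cN(0,\frac{v_0}JI)$ vectors. Given
the codebooks, the data is
\[
X=w_1+\dots+w_m+\sqrt{u_m}\,G,
\]
where $w_j$ is uniform in codebook $j$, $G\sim\cN(0,I)$, and all terms are
independent. Writing $\varphi_s$ for the density of $\cN(0,sI)$, let
\[
\Lambda_j(t,r,w)=\frac{\varphi_{t+t^2u_j}(r-tw)}{\varphi_{t+t^2u_{j-1}}(r)} .
\]
For fixed $t>0$ and $r$, this has mean $1$ over $w\sim\cN(0,\frac{v_0}JI)$.
By Markov's inequality and a union bound, for every real $b$,
\begin{equation}\label{eq:blind}
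\mathbb{P}\big(\text{some $w$ in codebook $j$ has }
\Lambda_j(t,r,w)\ge e^{db}\big)\le e^{-d(b-R_j)} .
\end{equation}

On input $(t,x)$, network $k$ starts from the residual $r=x$ and goes through
$j=1,\dots,j_k(t)$. At layer $j$ it looks for the first codeword $w$ with
$\Lambda_j(t,r,w)\ge e^{d(\Gamma_j(t)-\alpha)}$. If there is none, it stops.
Otherwise we say that the call \emph{opens} layer $j$, and $r$ is replaced by
$r-tw$. If $j$ layers have been opened at the end, the network returns the sum
of the $j$ selected codewords plus $g(t,u_j)r$. We define an auxiliary network
for $k=*$ in the same way. Let $A$ be the set of $x$ for which it opens all
$m$ layers on input $(T,x)$.

\textbf{Step 3: the instance is $\zeta$-close.} Only one-time marginals matter
here, so write $x_t=tX+\sqrt tZ$. Averaged over the codebooks, the vectors
$w_1,\dots,w_m,G,Z$ are independent Gaussians. With probability $1-o(1)$,
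their Gram matrix is within $o(d)$ of its mean and all the $e^{O(d)}$
codewords have norm $O(\sqrt d)$.

Let $r_t=x_t-t(w_1+\dots+w_{j-1})$. We have
\[
\frac1d\log\Lambda_j(t,r_t,w)-\Gamma_j(t)
=\frac{\|r_t\|^2}{2d(t+t^2u_{j-1})}-\frac{\|r_t-tw\|^2}{2d(t+t^2u_j)} .
\]
On the event above, this expression is $O(1)$-Lipschitz in $t\in[1/J,T]$ for
every codeword $w$, and it is uniformly $o(1)$ for $w=w_j$. The other
codewords of layer $j$ are independent of $r_t$. We apply \eqref{eq:blind} to
them with $b=\Gamma_j(t)-3\alpha/2\ge R_j+\alpha/2$, on a grid of mesh $1/d$
in $[\tau_j+1/J,T]$. It follows that with probability $1-o(1)$, for all $t$
and $k$ simultaneously, network $k$ selects exactly $w_1,\dots,w_{j_k(t)}$ on
input $(t,x_t)$.

By Markov's inequality, with probability $1-o(1)$ the codebooks are
\emph{good}, meaning that all these events have conditional probability
$1-o(1)$. Fix good codebooks. Then $p(A)=1-o(1)$. On the events above, with
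$j=j_k(t)$, the error of network $k$ is
\[
\frac{X-w_1-\dots-w_j-u_j\sqrt tZ}{1+tu_j},
\]
whose squared norm is $d\,g(t,u_j)+o(d)$. Elsewhere the error is
$O(\sqrt d+\|G\|+\|Z\|)$, which contributes $o(d)$ to the mean square by
Cauchy-Schwarz. By \eqref{eq:round}, the loss of network $k$ is thus uniformly
within $\omega+o(1)$ of $\ell_k$. Likewise $\frac1d\E\|X\|^2=v_0+o(1)$.

It remains to control the loss $\tilde\ell$ of the true denoiser. The
auxiliary network gives $\tilde\ell\le\ell_*+2\omega$ for large $d$. It also
recovers the indices of all the $w_j$ from $x_T$ with probability $1-o(1)$.
Fano's inequality and the chain rule then give
$I(X;x_T)\ge d\bar I-o(d)$. By the I-MMSE formula and \eqref{eq:Ibar}, the
nonnegative function $\ell_*+2\omega-\tilde\ell$ has integral at most
$3T\omega$.

For $t\le T-\sqrt\omega$, there is therefore a $t'\in[t,t+\sqrt\omega]$ with
$\tilde\ell(t)\ge\tilde\ell(t')\ge\ell_*(t')-3T\sqrt\omega$. For larger $t$,
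revealing the codewords shows that
$\tilde\ell(t)\ge g(T,u_m)\ge\ell_*(T)$. Since $\ell_*$ is uniformly
continuous, good codebooks give a $\zeta$-close instance once $J$ and then $d$
are large enough.

\textbf{Step 4: the probability of opening every layer.} Consider a sampler
with at most $Q=e^{\sqrt d}$ calls. We regard its output $x$ as one more call
$(*,T,x)$, free of charge. Let $\sigma_j$ be the time argument of the first
call that opens layer $j$. Set
\[
Y_j=\exp\big(d[\Gamma_j(\sigma_j)-R_j-\alpha]\big),
\]
with $Y_j=0$ if there is no such call. Let $\mathcal{F}_j$ be generated by the
sampler's randomness and the first $j$ codebooks.

Define the \emph{$j$-run} by emptying all codebooks above $j$. It is
$\mathcal{F}_j$-measurable. The real run makes the same calls as the $j$-run,
up to and including the first call that opens layer $j+1$, and that call also
opens layer $j$. Hence $Y_j$ is $\mathcal{F}_j$-measurable.

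For the same reason, the first call that opens layer $j$ is one of the at most
$Q+1$ calls of the $(j-1)$-run. The times of these calls, and their residuals
after $j-1$ layers, are $\mathcal{F}_{j-1}$-measurable. By \eqref{eq:blind},
each of them contributes at most $1$ to $\E[Y_j\mid\mathcal{F}_{j-1}]$.
Successive conditioning yields
\begin{equation}\label{eq:prod}
\E[Y_1\cdots Y_m]\le(Q+1)^m=e^{o(d)} .
\end{equation}

\textbf{Step 5: from a run to a schedule.} Consider a run whose output lies
in $A$, so that every layer is opened. Let $s_j$ be the smallest $t$ among its
calls $(k,t,x)$ with $j_k(t)\ge j$. Then $s_j\le\sigma_j$ and
$s_1\le\dots\le s_m\le T$.

Let $t_1<\dots<t_N$ be the distinct values of the $s_j$ below $T$. Let $k_i$
maximize $j_k(t_i)$ among the networks called at time $t_i$. This defines a
schedule made of distinct paid calls of the run, so its cost is at most $C$.
For $t\in[t_i,t_{i+1})$ and $i\ge1$ we have $n(t)=j_{k_i}(t_i)$, and hence
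$u_{n(t)}\ge v_{k_i}(t_i)$. For $t<t_1$ we have $u_{n(t)}=v_0$. Combining
\eqref{eq:tele}, \eqref{eq:Ibar} and \eqref{eq:area},
\[
\sum_{j=1}^m[\Gamma_j(\sigma_j)-R_j]
\ge\frac12\int_0^Tg(t,u_{n(t)})\,dt-\bar I
\ge\cE^*(C)-\frac{T\omega}2 .
\]
With \eqref{eq:prod} and $m\alpha\le\omega$, the average over the codebooks
satisfies
\[
\E\,q(A)\le\exp\big(-d[\cE^*(C)-(1+T/2)\omega-o(1)]\big).
\]
By Markov's inequality, there are good codebooks for which $q(A)$ is at most
twice this bound. Data processing gives
\begin{equation}\label{eq:dp}
\KL(p\|q)\ge p(A)\log\frac1{q(A)}-\log2 .
\end{equation}
Since $p(A)=1-o(1)$, part (b) follows when $(1+T/2)\omega<\zeta$. \qed

\subsection{Proof of Corollary \ref{cor:rough}}

Take $T=1$, $v_*(t)=(2-t)/4$ and $v_k=\min\{v_*+4^{-k}/2,\,1/2\}$. Let
$\zeta=\min\{4^{-K}/4,\epsilon^2/2\}$. Every $\zeta$-close instance meets the
accuracy and moment bounds of Assumption \ref{as:scaling}, with $f^k=f$ for
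$k>K$. Here $\partial_vg\ge4/9$, and for $t\in[t_i,t_{i+1})$
\[
v_{k_i}(t_i)-v_*(t)\ge\tfrac14\min\{t-t_i+4^{-k_i},\,t\}.
\]
Let $\beta=64\epsilon^2$. We apply Theorem \ref{thm:exact}(b) with price $1$
for the networks with $4^{-k}\le\beta$, price $0$ for the others, and budget
$C=\epsilon^{-2}/200$. For any schedule within this budget, the minimum above
is at least $\beta$ outside a set of times of measure $(C+1)\beta\le1/2$. By
\eqref{eq:area}, $\cE^*(C)\ge\beta/36>\epsilon^2+\zeta$. This proves the first
claim.

With the prices $2^{\gamma k}$, a finite budget allows only finitely many
levels and calls. Hence
$\cC(\epsilon,\infty)\ge(8\epsilon)^{-\gamma}\epsilon^{-2}/200$.

Conversely, take $N$ equal steps with $H_i=f^k_{t_i}(z_i)$ and $\lambda_i=0$.
Since $\ell_*$ is nonincreasing with values in $[0,1]$, Lemma \ref{lem:elbo}
gives $\frac1d\KL(p\|q)\le\frac12(1/N+4^{-k})$. We choose
$N=\lceil\epsilon^{-2}\rceil$ and $k=\lceil\log_2(1/\epsilon)\rceil$. \qed

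\subsection{Proof of Theorem \ref{thm:mlem}}

Let $\delta=2^{-K}\in[\epsilon/8,\epsilon/4]$ and $r_i=1-t_i$, so that
$\sum_{i<N}\eta/\sqrt{r_i}\le2$. We first leave the Bernoulli variables $B$
unconditioned, and write $q_B$ for the law of the output given $B$.

\textbf{Step 1: a chain with the same endpoint.} Define $b_N=0$,
$b_i=(b_{i+1}+\eta/2)/(1+4\eta L)$ and $a_i=\eta/(\eta+b_{i+1})$. Then
$a_{N-1}=1$ and
\begin{equation}\label{eq:b}
b_i=\frac{1-(1+4\eta L)^{-(N-i)}}{8L}\ge\frac{r_i}{2+8Lr_i}.
\end{equation}
To any sequence $(z_i)$ we associate $e_0=0$ and
\[
\tilde e_i=e_i+\eta\big[F_i(z_i+e_i)-f_{t_i}(z_i)\big],\qquad
e_{i+1}=(1-a_i)\tilde e_i,\qquad
H_i=f_{t_i}(z_i)+\frac{a_i}\eta\tilde e_i .
\]
If $z_{i+1}=z_i+\eta H_i+\sqrt\eta Z_i$, then $y_i=z_i+e_i$ follows the ML-EM
recursion, and $y_N=z_N$. So Lemma \ref{lem:elbo} applies to $q_B$, with
$\lambda_i=0$.

From now on we evaluate these quantities along the true path $z_i=x_{t_i}$,
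which is independent of $B$. Set $E_i=\E\|e_i\|^2$ and
$\tilde E_i=\E\|\tilde e_i\|^2$. The vector $X-f_{t_i}(x_{t_i})$ is orthogonal
to all functions of $B$ and the path up to $t_i$, so the lemma gives
\begin{equation}\label{eq:steer}
\E_B\KL(p\|q_B)\le\frac{\eta d}2+\frac12\sum_{i<N}\frac{a_i^2}\eta\tilde E_i .
\end{equation}

\textbf{Step 2: bias and variance.} The mean of $\tilde e_i$ over the $B_i^k$
is $e_i+\eta[f^K_{t_i}(z_i+e_i)-f_{t_i}(z_i)]$. Its $L^2$ norm is at most
$(1+\eta L)\sqrt{E_i}+\eta\delta\sqrt d$. The two assumptions also give
\[
\E\|(f^k_{t_i}-f^{k-1}_{t_i})(z_i+e_i)\|^2\le18\cdot4^{-k}d+8L^2E_i .
\]
Levels with $p_k(t_i)=1$ add no variance. The expected conditional variance of
$\tilde e_i$ is therefore at most
\[
\frac{\eta\sqrt{r_i}}{18SL}\sum_{k=1}^K2^{-(1+\frac\gamma2)(K-k)}
\big(18\cdot4^{K-k}\delta^2d+8L^2E_i\big)
\le\frac{\eta\sqrt{r_i}}L\delta^2d+\eta LE_i .
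\]

\textbf{Step 3: summation.} We use the inequalities
\[
\frac{(u+v)^2}{\eta+b}\le\frac{u^2}{b+\eta/2}+\frac{v^2}{\eta/2},\qquad
(1+\eta L)^2+\eta L\le1+4\eta L,\qquad \eta+b_{i+1}\ge b_i .
\]
With the convention $E_N/b_N=0$, they give
\[
\frac{a_i^2}\eta\tilde E_i+\frac{E_{i+1}}{b_{i+1}}
=\frac{\tilde E_i}{\eta+b_{i+1}}
\le\frac{E_i}{b_i}+\eta\delta^2d\Big(2+\frac{\sqrt{r_i}}{Lb_i}\Big)
\le\frac{E_i}{b_i}+\eta\delta^2d\Big(10+\frac2{\sqrt{r_i}}\Big),
\]
where the last step uses \eqref{eq:b}. Summing over $i$ bounds the sum in
\eqref{eq:steer} by $14\delta^2d$. Hence $\E_B\KL(p\|q_B)\le8\delta^2d$.

The expected cost is at most
$\sum_{i,k}2\cdot2^{\gamma k}p_k(t_i)\le72S^2L2^{\gamma K}$. The event on
which we condition thus has probability at least $1/2$. By convexity of KL,
the conditioned sampler has $\KL(p\|q)\le16\delta^2d\le\epsilon^2d$. \qed

\subsection{Proof of Theorem \ref{thm:lip}}

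Set
\[
n=\big\lfloor\min\{L/8,\ \epsilon^{-2}/22\}\big\rfloor,\qquad
J=\lfloor n/32\rfloor,\qquad m=\lceil21\epsilon^2d\rceil .
\]
Then $n^3\le m\le22\epsilon^2d$ and $nm\le d$. By the choice of $L_0$ and
$\epsilon_0$, we may assume that $n$ exceeds any given absolute constant. The
data consists of $m$ independent blocks of dimension $n$, padded with zeros.
Each block has its own independent random code, and the networks act block by
block.

\textbf{Step 1: one block.} For each $j=1,\dots,J$, draw $2^j$ independent
uniform codewords from $\{\pm1\}^n$, said to be of class $j$. With probability
$1/2$ the block is uniform on $\{\pm1\}^n$. Otherwise it is a uniform codeword
of a uniform class. For $w$ of class $j$, let
\[
\Lambda(w,y)=\frac{e^{\langle w,y\rangle}}{\prod_i\cosh y_i},\qquad
a_w(y)=\frac{2^{-j}}J\Lambda(w,y).
\]
At any time $t$, the block of $x_t$ has density $\frac12(1+\sum_wa_w)$ with
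respect to the law that it would have for uniform data. Its denoiser is
\[
f(y)=\frac{\tanh y+\sum_wa_w(y)w}{1+\sum_wa_w(y)} .
\]

Fix $y$ and take expectations over the code. Since $\E\Lambda(w,y)=1$, we have
$\E\sum_wa_w=1$. For any function $h\ge0$,
\[
\E\sum_wh(a_w)
=\frac1J\E\Big[\Lambda\sum_{j=1}^J\frac{h(2^{-j}\Lambda/J)}{2^{-j}\Lambda/J}\Big]
\le\frac1J\sup_{a>0}\sum_{j\in\mathbb{Z}}\frac{h(2^ja)}{2^ja}.
\]
In particular, for $b>0$ (and $b>1$ in the last bound),
\begin{equation}\label{eq:three}
\E\sum_w\mathbf{1}_{a_w>b}\le\frac2{Jb},\qquad
\E\sum_w(a_w\wedge b)^2\le\frac{4b}J,\qquad
\E\sum_wa_w\mathbf{1}_{1<a_w\le b}\le\frac{1+\log_2b}J .
\end{equation}

\textbf{Step 2: a network for each cutoff.} For $\theta>0$, let
$b=\min\{e\theta,1\}$ and $M(y)=\max_wa_w(y)$. Define
\[
\bar f=\frac{\tanh y+\E\sum_w(a_w\wedge b)w}{1+\E\sum_w(a_w\wedge b)},\qquad
\chi=\min\{1,\log_+(M/\theta)\},\qquad
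\hat f=\bar f+\chi\,(f-\bar f).
\]
The function $\bar f$ does not depend on the code, and $\hat f(y)=\bar f(y)$
whenever $M(y)\le\theta$.

The Jacobian of $f$ is a covariance matrix on $\{\pm1\}^n$, so $f$ is
$n$-Lipschitz. Each $\log\Lambda(w,\cdot)$ is $2\sqrt n$-Lipschitz, and hence
so is $\chi$. The vector $\bar f$ is the mean of $w\in\{\pm1\}^n$ under weights
proportional to $\Lambda+\sum_j2^j\min\{2^{-j}\Lambda/J,b\}$. The logarithms
of these expressions are $2\sqrt n$-Lipschitz, so $\bar f$ is $4n$-Lipschitz.
Since $\|f-\bar f\|\le2\sqrt n$, the network $\hat f$ is $8n$-Lipschitz. This
gives Assumption \ref{as:lip}.

Let $\Psi_t\in[0,4n]$ be the mean of $\|\hat f-f\|^2$ at time $t$, for a given
code. We claim that for an absolute constant $A_0$,
\begin{equation}\label{eq:psi}
\E\Psi_t\le A_0\log(1+\theta).
\end{equation}
It suffices to bound $\E[(1+\sum_wa_w)\|\hat f-f\|^2]$ for each fixed $y$.
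There is no error when $M>e\theta$, which leaves two cases.

If $M\le b$, then $(1+\sum_wa_w)(f-\bar f)$ equals
\[
\Xi=\tanh y-\bar f+\sum_w(a_w\wedge b)(w-\bar f).
\]
This is a sum of independent terms, and it is centered by the definition of
$\bar f$. By \eqref{eq:three}, this case contributes at most
$\E\|\Xi\|^2\le16nb/J$.

The case $b<M\le e\theta$ only occurs if $e\theta>1$, and then
\[
1+\sum_wa_w\le\sum_wa_w\mathbf{1}_{1<a_w\le e\theta}
+\sum_w\mathbf{1}_{a_w>1}\Big(1+\sum_{w'\ne w}a_{w'}\Big).
\]
By independence and \eqref{eq:three}, it contributes at most
$4n(5+\log_2(e\theta))/J$. Since $n/J$ is bounded, \eqref{eq:psi} follows.

\textbf{Step 3: the scaling law.} Let $z_k=4^{-k}\epsilon^{-2}$. Assumption
\ref{as:scaling} holds at level $k$ if the average of $\Psi_t$ over the blocks
is at most $z_k/22$ for all $t$.

If $z_k<1/n$, we take $f^k=f$. One call to it costs
$z_k^{-\gamma/2}\epsilon^{-\gamma}>n\epsilon^{-\gamma}$, which exceeds the
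budget when $c_\gamma$ is small. For the other levels we use $\hat f$ in each
block, with the cutoff
\[
\theta_k=\exp\big(z_k/(66A_0)\big)-1,
\]
so that $\E\Psi_t\le z_k/66$.

There is nothing to check when $z_k\ge88n$, which leaves $O(\log n)$ levels.
For each of these and each $t$, Chernoff's bound shows that the average over
the blocks exceeds $2z_k/66$ with probability at most
$\exp(-mz_k/(792n))\le e^{-n/792}$. Moreover $\|\hat f-f\|^2$ is
$36n^{3/2}$-Lipschitz, so
$|\Psi_t-\Psi_{t'}|\le72n^2\sqrt{|t-t'|}$ when $|t-t'|\le1$. We take a union
bound over a grid of mesh $n^{-8}$. With probability more than $1/2$,
Assumption \ref{as:scaling} then holds, even for all $t\in[0,2]$.

\textbf{Step 4: few blocks are opened.} A call to $f^k$ \emph{opens} a block
if its argument $y$ in that block has $M(y)>\theta_k$. Otherwise the answer in
that block does not depend on the code. Because $\gamma\ge2$, there is a
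$c>0$ depending only on $\gamma$ with $\theta_k\ge cz_k^{\gamma/2}$. By
\eqref{eq:three}, a fixed call opens a given block with probability at most
\[
\kappa=\frac2{J\theta_k}\le\frac{2\epsilon^\gamma}{cJ}\,2^{\gamma k},
\]
which is proportional to its cost.

We treat the output as one last call. It opens a block if its component $y$
satisfies $\|y\|\le2\sqrt n$ and $\langle w,y\rangle\ge n/2$ for some codeword
$w$. For fixed $y$, Hoeffding's inequality bounds the probability of this by
$\kappa=2^{J+1}e^{-n/32}\le1/64$. If $c_\gamma$ is small enough, the values
$\kappa$ add up to at most $1/32$ along every run.

Fix the sampler's randomness, and reveal the code of each block when it is
opened. The tuples of codes that are consistent with a given history form a
product set. In this set, the only constraint on an unopened block is that the
previous calls did not open it, an event of probability at least $31/32$.
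Given the history, the next call therefore opens the remaining blocks
independently, each with probability at most $2\kappa$.

If $\Delta$ is the number of newly opened blocks, it follows that
$\E[e^\Delta\mid\text{history}]\le e^{4\kappa m}$. The product of the factors
$e^{\Delta-4\kappa m}$ is thus a supermartingale, and the total number $D$ of
opened blocks satisfies $\E e^D\le e^{m/8}$.

Let $A$ be the set of outputs that pass the last test in at least $m/4$
blocks. Then $\E\,q(A)\le\mathbb{P}(D\ge m/4)\le e^{-m/8}$. By Step 3 and
Markov's inequality, some choice of codes satisfies both assumptions and has
$q(A)\le2e^{-m/8}$.

Under $p$, each block independently equals $w+Z$ for a codeword $w$ with
probability at least $1/2$. It then passes the test with probability tending
to $1$ as $n\to\infty$. Hence $p(A)\ge1/2$, and \eqref{eq:dp} gives
\[
\KL(p\|q)\ge\frac m{16}-\frac32\log2>\frac m{21}\ge\epsilon^2d .
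\]
This completes the proof. \qed

\end{document}
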